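# A Square-Root Barrier for Single-Objective Offline Preference-based RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline methods for learning from preferences, such as DPO, IPO and their regularized variants, return the policy in a class that minimizes one objective. Agarwal, Dann and Marinov (2025) bound the KL error of loss minimization by a square-root term plus a term exponential in the range of the log-likelihoods. We determine, up to constants, how much any redesign of the objective can improve this guarantee. The exponential term can be removed with a cross-entropy regularizer. The square root then cannot be removed. Once the range is logarithmic in the sample size $n$, every objective chosen without inspecting the policy class has worst-case error $\Omega(n^{-1/2})$, whatever its loss, base policy and regularizer. In contrast, two successive minimizations on the same labels attain the minimax rate $O(1/n)$, with no dependence on the range.

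## 1 Introduction

Much of the work on offline reinforcement learning from human feedback (RLHF) is a search for a better training objective. DPO (Rafailov et al., 2023) applies the logistic loss to a difference of log-likelihood ratios, and IPO (Azar et al., 2024) applies the squared loss. Other methods change the policy that normalizes the likelihoods, or add a regularizer.

Agarwal, Dann and Marinov (2025), henceforth ADM, analyze these choices in a common framework. They assume that the loss has curvature $c$ around a benchmark policy $\pi^\star$, that the data cover $\pi^\star$ with coefficient $C$, and that log-likelihoods are bounded by $\mathfrak R/4$. For $C\ge 1$, their Theorem 3.6 shows that a policy with excess loss $\epsilon$ satisfies

$$\mathrm{KL}(\pi^\star\|\pi)\lesssim \sqrt{C\epsilon/c}+e^{\mathfrak R}\,C\epsilon/c .$$

Yun et al. (2025) removed the square root, treating the range as a constant. However, the boundedness assumption forces $e^{\mathfrak R/4}$ to be at least the number of possible responses, which for a language model far exceeds any sample size. We therefore ask what the best objective achieves when the range may be large.

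| Method | Worst-case KL error |
|---|---|
| Loss minimization (ADM) | $O(\sqrt\xi+e^{\mathfrak R}\xi)$ |
| Logistic loss minimization (Yun et al., 2025) | $O(\xi)$, with a range-dependent constant |
| Best possible single objective (this paper) | $\Theta(\min\{\sqrt\xi,\ e^{\mathfrak R/4}\xi/\mathfrak R\})$ |
| Two objectives, or any algorithm (this paper) | $\Theta(\xi)$ |

*Table 1. Here $\xi\asymp C\epsilon/c$ is of order $1/n$ and is defined in (3).*

Our contributions are as follows.

1. We prove a lower bound against every objective function that does not consult the policy class, including randomized and data-dependent ones. It needs only three responses, and extends to classes that are convex in their logits.
2. We match the bound in the sample size, coverage, range, class complexity and confidence level. For large ranges, cross-entropy regularization is an optimal design.
3. We show that one more minimization, with a clipped regularizer built from the first solution, attains the minimax rate.

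## 2 Problem Setup

**Preference-based learning.** The sets of prompts and responses are finite. We observe $n$ independent samples $(x,y,y',\omega)$. Here $x\sim D_x$, the responses $y,y'$ are independent draws from $D_y(\cdot|x)$, and $\omega\in\{-1,1\}$ records which is preferred. Given a base policy $\mu$, not necessarily normalized, the *margin* of $\pi$ is

$$\omega^\pi(x,y,y')=\log\frac{\pi(y|x)}{\mu(y|x)}-\log\frac{\pi(y'|x)}{\mu(y'|x)} .$$

For a loss $\ell$, let $L(\pi)=\mathbb E\,\ell(\omega\,\omega^\pi)$, and let $\widehat L(\pi)$ be the corresponding sample average. The policy class $\Pi$ is a closed set.

We write $\mathbb E_\pi$ for expectation over $x\sim D_x$ and $y\sim\pi(\cdot|x)$. We abbreviate it to $\mathbb E_\star$ for $\pi^\star$ and to $\mathbb E_D$ for $D_y$. KL divergences between policies are averaged over $x\sim D_x$. As in ADM, regularizers are population quantities, so $D_x$ and $D_y$ are available to the learner. The cross-entropy regularizer is $\mathrm{CE}(\pi)=-\mathbb E_D\log\pi(y|x)$.

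**Single-objective methods.** An objective affects the output only through the way it ranks policies, which suggests the following definition.

**Definition 2.1.** A *single-objective method* receives the sample, $D_x$, $D_y$, $\mu$, $\ell$, all numerical parameters of the problem, and a random seed. From these it chooses a total order on all policies. Its output is the first element of $\Pi$ in that order.

Minimizing any function of the policy and these inputs is such a method, provided ties are broken by a rule that does not depend on $\Pi$. The function may use a different loss or base policy, length normalization, margins, hard constraints, or expectations under the policy being scored. In particular, the definition includes the objectives of all methods in ADM's Table 1. It excludes objectives that themselves contain an optimization over $\Pi$.

## 3 Analysis Framework and Main Results

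### 3.1 Analysis Framework

**Modeling assumptions.** Define the centered log-likelihood, its error, and the size of that error on the data by

$$\bar R_\pi(x,y)=\log\pi(y|x)-\mathbb E_{y'\sim D_y(\cdot|x)}\log\pi(y'|x),$$

$$u_\pi=\bar R_\pi-\bar R_{\pi^\star},\qquad d(\pi)^2=\mathbb E_D\,u_\pi^2 .$$

The next four assumptions are those of ADM. They also require a bounded proper loss, which holds in all our examples.

**Assumption 3.1 (Range).** Every $\pi\in\Pi$ has $|\log\pi(y|x)|\le\mathfrak R/4$ for all $x,y$, and so does $\mu$.

**Assumption 3.2 (Realizability).** There is $\pi^\star\in\Pi$ such that, for all $x,y,y'$, the margin $\omega^{\pi^\star}(x,y,y')$ minimizes $s\mapsto\mathbb E[\ell(\omega s)\mid x,y,y']$ on $[-\mathfrak R,\mathfrak R]$.

**Assumption 3.3 (Coverage).** Every $\pi\in\Pi$ has $\mathbb E_\star u_\pi^2\le C\,d(\pi)^2$.

**Assumption 3.4 (Curvature).** Every $\pi\in\Pi$ has

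$$L(\pi)-L(\pi^\star)\ge\mathbb E\big[\omega\,\ell'(\omega\,\omega^{\pi^\star})(\omega^\pi-\omega^{\pi^\star})\big]+\tfrac c2\,\mathbb E(\omega^\pi-\omega^{\pi^\star})^2 .$$

**Statistical error.** The empirical loss depends on a policy only through its margins on the support of the data. We say that $\Pi$ has *complexity at most $M$* if these restricted margin functions number at most $M$. This always holds when $|\Pi|\le M$.

**Lemma 3.5.** *Let Assumptions 3.2 and 3.4 hold, and let $\Pi$ have complexity at most $M$. Suppose $\ell$ is $G$-Lipschitz with values in $[0,B]$ on an interval containing all signed margins on the support of the data. Set $\epsilon=(2G^2/c+B)\log(M/\delta)/n$. Then, with probability at least $1-\delta$,*

$$\widehat L(\pi)-\widehat L(\pi^\star)\ge\tfrac c2\,d(\pi)^2-\epsilon\qquad\text{for all }\pi\in\Pi.\tag{1}$$

*Proof.* Conditional independence of $y,y'$ gives $\mathbb E(\omega^\pi-\omega^{\pi^\star})^2=2d(\pi)^2$. The linear term in Assumption 3.4 is nonnegative by first-order optimality, so $E:=L(\pi)-L(\pi^\star)\ge c\,d(\pi)^2$.

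The loss difference on one sample lies in $[-B,B]$ and has variance at most $2G^2E/c$. Put $\iota=\log(M/\delta)/n$. By Bernstein's inequality, with probability at least $1-\delta/M$ its sample mean is at least

$$E-\sqrt{4G^2E\iota/c}-B\iota\ge E/2-\epsilon .$$

A union bound over the margin functions finishes the proof. ∎

**Performance criterion.** To compare upper and lower bounds, fix one of the two losses

$$\ell(s)=\log(1+e^{-\beta s}),\ \ 0<\beta\le1,\qquad\text{or}\qquad \ell(s)=(\beta s-1)^2,\ \ 0<\beta\le 4/\mathfrak R.\tag{2}$$

Let $\mathcal I$ be the set of instances that satisfy Assumptions 3.1–3.3, have complexity at most $M$, and have $|\beta\omega^\pi|\le1$ on the support of the data for all $\pi\in\Pi$. On $\mathcal I$, Assumption 3.4 holds with $c=\beta^2/6$, and we may take $G=4\beta$ and $B=4$. Thus $C\epsilon/c$ is a constant multiple of

$$\xi=\frac{C\log(M/\delta)}{\beta^2n}.\tag{3}$$

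We seek the smallest KL error that can be guaranteed with probability $1-\delta$ throughout $\mathcal I$. Below, $\kappa$ and $n_0$ denote positive universal constants.

### 3.2 Main Results

**Theorem 3.6 (Lower bound for every objective).** *Let $\mathfrak R\ge13$, $C\ge2$, $M\ge2$, $\delta\le1/16$ and $\xi\le1$. For every single-objective method there is an instance in $\mathcal I$, with three responses and a finite class, on which the output $\widehat\pi$ satisfies*

$$\mathrm{KL}(\pi^\star\|\widehat\pi)\ge\kappa\min\Big\{\sqrt\xi,\ \frac{e^{\mathfrak R/4}}{\mathfrak R}\,\xi\Big\}\tag{4}$$

*with probability greater than $\delta$. If $\delta\le1/n$ and $n\ge n_0$, the instance can be chosen with $|\Pi|\le M$.*

When $\mathfrak R\ge4\log n$, the right side of (4) is of order $\sqrt\xi$. Appendix A extends the bound to convex classes.

For the upper bounds, let $\pi_1$ minimize $\widehat L$ over $\Pi$. Let $\psi$ clip its argument to $[-\frac14,\frac14]$, and define

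$$\Phi(\pi)=\mathrm{CE}(\pi)-\mathbb E_\pi\,\psi\big(\bar R_\pi-\bar R_{\pi_1}\big).$$

**Theorem 3.7 (Upper bounds).** *Suppose Assumptions 3.1 and 3.3 and the event (1) hold.*

*(a) The unregularized solution satisfies $\mathrm{KL}(\pi^\star\|\pi_1)\le (8e^{\mathfrak R/4}/\mathfrak R)\,C\epsilon/c$.*

*(b) Every minimizer $\pi_{\rm CE}$ of $\widehat L+\sqrt{2c\epsilon/C}\cdot\mathrm{CE}$ over $\Pi$ satisfies $\mathrm{KL}(\pi^\star\|\pi_{\rm CE})\le\sqrt{2C\epsilon/c}$.*

*(c) Every minimizer $\pi_2$ of $\widehat L+\frac{c}{12C}\Phi$ over $\Pi$ satisfies $\mathrm{KL}(\pi^\star\|\pi_2)\le52\,C\epsilon/c$.*

Parts (a) and (b) describe single-objective methods, and the better of the two matches (4). Part (c) escapes the lower bound because $\Phi$ depends on $\Pi$ through $\pi_1$. Further minimizations cannot improve its rate.

**Theorem 3.8 (Minimax lower bound).** *Under the parameter conditions of Theorem 3.6, every algorithm has $\mathrm{KL}(\pi^\star\|\widehat\pi)\ge\kappa\xi$ with probability greater than $\delta$ on some instance in $\mathcal I$. The algorithm may know $\Pi$ and may output a policy outside it.*

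**Remark 3.9 (Choice of loss and base policy).** ADM's bound favors losses with high curvature. Our hard instances have curvature of order $\beta^2$ for both losses, so the barrier has a different source. Training with another loss or base policy does not avoid it.

**Remark 3.10 (Effect of regularization).** ADM model cross-entropy regularization as a constraint that $\pi^\star$ must satisfy. Part (b) needs no such feasibility condition, and shows that the regularizer removes the exponential term. The second-stage regularizer has an unusual sign. Without clipping, $\Phi(\pi)$ would equal $\mathrm{CE}(\pi_1)-\mathrm{KL}(\pi\|\pi_1)$, which rewards moving away from the first solution.

**Remark 3.11 (Reverse KL).** For the logistic loss, $\beta\,\mathrm{KL}(\widehat\pi\|\pi^\star)$ is the suboptimality in KL-regularized reward. The proof of Theorem 3.6 gives (4) for this direction of KL as well.

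For an upper bound, put $\Delta=\log(\pi/\pi^\star)\le\mathfrak R/4$. Comparing second derivatives gives $\Delta e^\Delta-e^\Delta+1\le(1+\mathfrak R/4)(e^\Delta-1-\Delta)$. Taking $\mathbb E_\star$ yields $\mathrm{KL}(\pi\|\pi^\star)\le(1+\mathfrak R/4)\,\mathrm{KL}(\pi^\star\|\pi)$. At $\mathfrak R=4\log n$, one objective therefore has reverse KL error $\Omega(n^{-1/2})$, while two achieve $O(\log n/n)$.

**Remark 3.12 (Connections with prior results).** The main new statements are Theorem 3.6 and Theorem 3.7(c).

Part (a) of Theorem 3.7 makes the range dependence in the fast rate of Yun et al. (2025) explicit. The idea behind part (b), that a cross-entropy term implements pessimism, is due to Liu et al. (2024) and Cen et al. (2024). They prove $n^{-1/2}$ reward guarantees, using regularity or linearity of the class. Theorem 3.8 is a standard testing bound, similar to those of Zhao et al. (2025) and Kim et al. (2026).

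Zhao et al. also obtain a $1/n$ rate in reverse KL under single-policy coverage. Their bonus requires a supremum over the class at each prompt and response. Their coverage coefficient takes this supremum inside the expectation, which is more demanding than Assumption 3.3.

Song et al. (2024) and Huang et al. (2024) show that particular objectives fail under partial coverage, whereas Theorem 3.6 covers all objectives. The classical suboptimality of penalized risk minimization in aggregation (Lecué, 2007) applies to every estimator that selects from the class. Here the model is well specified, and the two-stage method does select from the class.

Treating a regularizer as an order and defeating it with a cycle has precedents in multiclass learning (Asilis et al., 2024; Hou, 2026). The clipped log-ratio in $\Phi$ is in the spirit of the bounded likelihood comparisons of Baraud, Birgé and Sart (2017).

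## 4 Analysis

The lower bound rests on an asymmetry in Assumption 3.3. A competitor can sharply raise the logit of a response that $\pi^\star$ rarely produces. This causes a large KL error but contributes little to $\mathbb E_\star u_\pi^2$. It can also lower logits slightly, at a cost quadratic in the step.

We combine these moves into a sawtooth of period $N$. Up to logarithms, one step has KL error $1/N$ and coverage cost $1/N^2$, so it can be hidden from $n\approx N^2$ samples. A successful objective must then rank each policy ahead of its successor, which is impossible around a cycle.

We first construct the label distributions, then the policies, and then show that every order fails often. The upper bounds come last.

### 4.1 A testing problem

Fix $p\in[\delta,1/8]$. Let $M'=M$ if $M\ge1/p$, and $M'=2$ otherwise. Set

$$\gamma^2=\frac{\log(M/p)}{8\beta^2n}.$$

We will use $p=2\delta$ and $p=\delta^{1/4}$. In both cases

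$$\xi/32\le C\gamma^2\le\xi/8\le 1/8,\qquad\text{and hence }\gamma\le1/4.\tag{5}$$

The responses are $o,a,b$. The base policy is $\mu=1$, and $D_y$ is uniform on $\{a,b\}$. Each prompt contains a uniformly random vector $k\in\{-1,1\}^{M'}$. Under hypothesis $v\in[M']$, the policy $\pi^\star$ gives $a$ and $b$ the logits $\gamma k_v/2$ and $-\gamma k_v/2$.

Labels satisfy $\mathbb P(\omega=1\mid x,y,y')=F(\beta\omega^{\pi^\star})$. Here $F(s)=1/(1+e^{-s})$ for the logistic loss and $F(s)=(1+s)/2$ for the squared loss. All margins below have magnitude at most $\mathfrak R/4$, so these are valid probabilities and Assumption 3.2 holds. The law of the sample does not depend on the logit of $o$.

**Lemma 4.1.** *If $v$ is uniform on $[M']$, every estimate $\widehat v$ computed from the sample has $\mathbb P(\widehat v\ne v)\ge p$.*

*Proof.* The label distributions under $v\neq v'$ differ only when $y\ne y'$ and $k_v\ne k_{v'}$, which has probability $1/4$. Their divergence is then $s\tanh(s/2)$ or $s\log\frac{1+s}{1-s}$, with $s=\beta\gamma\le1/4$. Both are at most $3s^2$. So the divergence between the laws of the whole sample is at most $n\beta^2\gamma^2=\frac18\log(M/p)$.

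If $M\ge1/p\ge8$, this is at most $\frac14\log M$, and Fano's inequality gives error at least $1-\frac14-\frac13>p$. Otherwise it is at most $\frac14\log(1/p)$. By the Bretagnolle–Huber inequality, two hypotheses at divergence $K$ have average testing error at least $e^{-K}/4$. This gives error at least $p^{1/4}/4\ge p$. ∎

### 4.2 Sawtooth policies

Put $\rho^2=C\gamma^2/40$ and $h(N)=N/\log N$. Let $N$ be the largest integer in $[8,e^{\mathfrak R/4}/3]$ with $h(N)\le1/\rho$. The value $8$ qualifies, by (5) and $\mathfrak R\ge13$. Define

$$\Lambda=\log N,\qquad q=\rho^2h(N)^2\le1,\qquad \tau=q\Lambda/N=\rho^2h(N).$$

By maximality, either $h(N+1)>1/\rho$, or $N+1>e^{\mathfrak R/4}/3$ and so $h(N+1)\ge4e^{\mathfrak R/4}/(3\mathfrak R)$. Since $h(N)\ge\frac89h(N+1)$,

$$\tau\ge\min\big\{8\rho/9,\ \rho^2e^{\mathfrak R/4}/\mathfrak R\big\}.\tag{6}$$

By (5), it suffices to prove a lower bound of order $\tau$.

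A prompt is a pair $(j,k)$ with independent components. The index $j$ equals $0$ with probability $1-q$ and is otherwise uniform on $[m]$, where $m$ is chosen later. Each *phase* $s\in\mathbb Z_N=\{0,\dots,N-1\}$ has a logit

$$\theta_s=\Lambda\Big(1-\frac{2s}{N-1}\Big).$$

Advancing the phase lowers the logit by $2\Lambda/(N-1)$, except at phase $N-1$, where the logit *jumps* from $-\Lambda$ to $\Lambda$.

For $t\in\mathbb Z_N^m$ and $v\in[M']$, let $\pi_{t,v}(\cdot|j,k)$ be the softmax of

$$\big(\theta_{t_j},\ \gamma k_v/2,\ -\gamma k_v/2\big)\quad\text{on }(o,a,b),$$

with first logit $0$ when $j=0$. Write $Z=2\cosh(\gamma/2)\in[2,2.1]$. Every probability is at least

$$\min\Big\{\frac1{1+2.1N},\ \frac{e^{-1/8}}{N+2.1}\Big\}\ge\frac1{3N}\ge e^{-\mathfrak R/4},$$

so Assumption 3.1 holds. The logits of $a$ and $b$ sum to zero, so $\bar R_{\pi_{t,v}}$ is exactly the logit vector.

Draw an edge $(t,v)\to(t',v')$ if $v'\ne v$ and $t'$ differs from $t+(1,\dots,1)$ in at most $m/(8N^2)$ coordinates. We call those coordinates *edited*. Call $t$ *balanced* if every phase occupies a fraction between $1/(2N)$ and $2/N$ of its coordinates.

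The instance $I(t,v)$ has $\pi^\star=\pi_{t,v}$. Its class consists of $\pi^\star$ and the policies at all out-neighbors of $(t,v)$.

**Lemma 4.2.** *If $t$ is balanced, then $I(t,v)\in\mathcal I$. Every $\pi\ne\pi^\star$ in its class has $\mathrm{KL}(\pi^\star\|\pi)\ge\tau/8$ and $\mathrm{KL}(\pi\|\pi^\star)\ge\tau/8$.*

*Proof.* On the support of the data there are $M'$ margin functions, each bounded by $\gamma$. It remains to check coverage and the divergences.

Let $\pi=\pi_{t',v'}$. On $a$ and $b$ we have $u_\pi=\pm\gamma(k_{v'}-k_v)/2$. Hence $d(\pi)^2=\gamma^2/2$, and these two responses contribute at most $d(\pi)^2$ to $\mathbb E_\star u_\pi^2$.

For the response $o$ there are three kinds of coordinates $j\in[m]$.

- Unedited coordinates that do not jump have $u_\pi^2=4\Lambda^2/(N-1)^2\le5.3\Lambda^2/N^2$.
- Unedited coordinates that jump form a fraction at most $2/N$. They have $u_\pi^2=4\Lambda^2$ and $\pi^\star(o|x)\le1/(2N)$.
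- Edited coordinates form a fraction at most $1/(8N^2)$ and have $u_\pi^2\le4\Lambda^2$.

Their total contribution is at most

$$(5.3+4+0.5)\,q\Lambda^2/N^2\le10\rho^2=\tfrac C2\,d(\pi)^2 .$$

Since $C\ge2$, Assumption 3.3 follows.

Unedited jumps form a fraction at least $1/(2N)-1/(8N^2)\ge1/(4N)$ of $[m]$. On such a prompt, merge $a$ and $b$, which can only decrease either divergence. The ratio of partition functions, $Q=(N+Z)/(N^{-1}+Z)$, lies in $[N/Z,N]$. For $N\ge8$, the two merged divergences are

$$\log Q-\frac{2\Lambda}{1+ZN}\ge\Lambda-\log2.1-\frac{2\Lambda}{17}\ge\frac\Lambda2
\qquad\text{and}\qquad
\frac{2\Lambda N}{N+Z}-\log Q\ge\frac\Lambda2 .$$

Averaging over prompts gives at least $q\Lambda/(8N)=\tau/8$ in both directions. ∎

### 4.3 Every order fails

An order can respect all but one edge of a cycle. Without edits, the cycle argument would therefore give a failure probability of only order $1/N$. The edits raise it to a constant through concentration of measure.

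**Lemma 4.3.** *Let $m=576N^4$. Every total order on $\mathbb Z_N^m\times[M']$ determines an index $\widehat v$ with the following property. For each $v\ne\widehat v$, at least $7/10$ of all $t$ are balanced and such that some out-neighbor of $(t,v)$ precedes $(t,v)$.*

*Proof.* List the vertices in order. Stop as soon as, for some $\widehat v$, at least a tenth of $\mathbb Z_N^m\times\{\widehat v\}$ has been listed. Let $A_v$ be the set of $t$ for which $(t,v)$ has been listed. Fix $v\ne\widehat v$ and draw $t$ uniformly. We exclude three events, each of probability at most $1/10$.

First, $\mathbb P(t\in A_v)<1/10$ by the stopping rule.

Second, Chebyshev's inequality and a union bound over phases show that $t$ is unbalanced with probability at most $4N^2/m\le1/10$.

Third, let $f(t)$ be the Hamming distance from $t+(1,\dots,1)$ to $A_{\widehat v}$. Changing one coordinate changes $f$ by at most $1$. McDiarmid's inequality therefore bounds each tail of $f-\mathbb Ef$ beyond $s$ by $e^{-2s^2/m}$. Put $s_0=\sqrt{m\log(10)/2}$. Since $\mathbb P(f=0)\ge1/10$, the lower tail gives $\mathbb Ef\le s_0$. The upper tail then gives $\mathbb P(f>2s_0)\le1/10$. Note that $2s_0\le3\sqrt m=m/(8N^2)$.

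Outside these events, $t$ is balanced, $(t,v)$ has not been listed, and one of its out-neighbors has been. ∎

**Proof of Theorem 3.6.** Take $p=2\delta$ and $m=576N^4$. Draw $t$ and $v$ independently and uniformly. The inputs of the method do not depend on $t$, so neither does its order. Restrict that order to the policies $\pi_{t,v}$, and let $\widehat v$ be given by Lemma 4.3.

The index $\widehat v$ is an estimate of $v$, so Lemma 4.1 gives $\mathbb P(\widehat v\ne v)\ge2\delta$. Hence, with probability at least $1.4\delta$, the vector $t$ is balanced and the method does not return $\pi^\star$ on $I(t,v)$. Some fixed pair $(t,v)$ with $t$ balanced therefore has failure probability greater than $\delta$. Lemma 4.2 and (6) give (4).

For the last claim, take $p=\delta^{1/4}$, which is at most $1/8$ for large $n$, and take $m=N$. Use only the balanced vectors $t^{(s)}=(s+1,\dots,s+N)$ for $s\in\mathbb Z_N$. No edits are now allowed, so each class has exactly $M'\le M$ elements.

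Let $(t^{(\widehat s)},\widehat v)$ be the first of these $NM'$ vertices in the method's order. The method fails on $I(t^{(s)},v)$ whenever $s=\widehat s-1$ and $v\ne\widehat v$. For uniform $s$ and $v$, this has probability at least $p/N$. By (5), $h(N)\le1/\rho=O(\sqrt n)$. So for large $n$ we have $N<n^{3/4}\le\delta^{-3/4}$, which gives $p/N>\delta$. ∎

**Proof of Theorem 3.8.** Take $p=2\delta$, let the prompt be $k$ alone, and put $\theta=\gamma\sqrt C/2\le0.18$. Let $\Pi=\{\pi_v:v\in[M']\}$, where $\pi_v$ has logits $(\theta k_v,\gamma k_v/2,-\gamma k_v/2)$. All probabilities exceed $1/5$, so the range condition holds. Between $\pi_v$ and $\pi_{v'}$ we have $u^2\le C\gamma^2\mathbf 1\{k_v\ne k_{v'}\}$ and $d^2=\gamma^2/2$, so coverage holds for each choice of $\pi^\star$.

The probability of $o$ is the sigmoid of $\theta k_v-\log Z\in[-1,0]$, and on this interval the sigmoid has slope at least $1/6$. Distinct policies are thus at average total variation distance at least $\theta/6$. If $\mathrm{KL}(\pi_v\|\widehat\pi)<\theta^2/72$, Pinsker's inequality puts $\widehat\pi$ at distance less than $\theta/12$ from $\pi_v$, and this identifies $v$. By Lemma 4.1, for some $v$ the error is at least $\theta^2/72=C\gamma^2/288$ with probability at least $2\delta$. Now apply (5). ∎

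### 4.4 Upper bounds

The definition of $\bar R_\pi$ gives the identity

$$\mathrm{KL}(\pi^\star\|\pi)=\mathrm{CE}(\pi)-\mathrm{CE}(\pi^\star)-\mathbb E_\star u_\pi.\tag{7}$$

Cross-entropy therefore tracks the KL error up to a term linear in $u_\pi$, and this term produces the square root. The next lemma shows that $\Phi$ cancels it, even when $\pi_1$ is far from $\pi^\star$ in KL.

**Lemma 4.4.** *For every $\pi\in\Pi$,*

$$\Phi(\pi)-\Phi(\pi^\star)\ge\tfrac12\mathrm{KL}(\pi^\star\|\pi)-6\,\mathbb E_\star u_\pi^2-7\,\mathbb E_\star u_{\pi_1}^2 .$$

*Proof.* Write $u=u_\pi$, $w=u_{\pi_1}$, $f=\psi(u-w)$ and $K=\mathrm{KL}(\pi^\star\|\pi)$. By (7),

$$\Phi(\pi)-\Phi(\pi^\star)=K+\mathbb E_\star\big[u-\psi(u-w)+\psi(-w)\big]-\big(\mathbb E_\pi f-\mathbb E_\star f\big).$$

We have $|s-\psi(s)|=(|s|-\frac14)_+\le s^2$. Applying this at $s=u-w$ and $s=-w$ shows that the bracket is at least $-(u-w)^2-w^2$.

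For the last term, Jensen's inequality gives

$$\mathbb E_\star\log(1-2f)-K=\mathbb E_\star\log\frac{(1-2f)\,\pi}{\pi^\star}\le\log\mathbb E_\pi(1-2f)\le-2\,\mathbb E_\pi f .$$

Since $\log(1-s)\ge-s-s^2$ for $|s|\le\frac12$, it follows that

$$\mathbb E_\pi f-\mathbb E_\star f\le K/2+2\,\mathbb E_\star f^2\le K/2+2\,\mathbb E_\star(u-w)^2 .$$

Altogether, $\Phi(\pi)-\Phi(\pi^\star)\ge K/2-3\,\mathbb E_\star(u-w)^2-\mathbb E_\star w^2$. Finally use $(u-w)^2\le2u^2+2w^2$. ∎

**Proof of Theorem 3.7.** By (1), $d(\pi_1)^2\le2\epsilon/c$. Also by (1), any minimizer $\pi$ of $\widehat L+\alpha\Omega$ over $\Pi$, with $\alpha>0$, satisfies

$$\Omega(\pi)-\Omega(\pi^\star)\le\frac{\epsilon-c\,d(\pi)^2/2}{\alpha}.\tag{8}$$

This holds even if $\Omega$ depends on the sample.

(a) Fix a prompt. Let $\Delta=\log(\pi_1/\pi^\star)\le\mathfrak R/4$, and define positive weights $g=\pi^\star(e^\Delta-1)/\Delta$, with $g=\pi^\star$ where $\Delta=0$. Then $\sum_yg\Delta=0$, and $\sum_yg\Delta^2$ is the sum of the two KL divergences at this prompt. Since $u_{\pi_1}-\Delta$ is constant in $y$, and $(e^s-1)/s$ is increasing,

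$$\sum_yg\Delta^2\le\sum_yg\,u_{\pi_1}^2\le\frac{4e^{\mathfrak R/4}}{\mathfrak R}\sum_y\pi^\star u_{\pi_1}^2 .$$

Average over prompts and apply coverage.

(b) Write $d=d(\pi_{\rm CE})$. Combining (7), (8), the Cauchy–Schwarz inequality and coverage,

$$\mathrm{KL}(\pi^\star\|\pi_{\rm CE})\le\frac\epsilon\alpha-\frac{c\,d^2}{2\alpha}+\sqrt C\,d\le\frac\epsilon\alpha+\frac{\alpha C}{2c}.$$

The choice $\alpha=\sqrt{2c\epsilon/C}$ gives the claim.

(c) With $\alpha=c/(12C)$, inequality (8) reads $\Phi(\pi_2)-\Phi(\pi^\star)\le12C\epsilon/c-6C\,d(\pi_2)^2$. Lemma 4.4 and coverage then give

$$\tfrac12\mathrm{KL}(\pi^\star\|\pi_2)\le12C\epsilon/c+7C\,d(\pi_1)^2\le26\,C\epsilon/c .\qquad∎$$

## 5 Discussion

Under ADM's assumptions, the worst-case benefit of redesigning the objective is now known up to constants. One should use no regularizer when the range is small and cross-entropy when it is large. Any further improvement in rate requires information about the policy class, and a single preliminary fit supplies enough.

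The lower bound relies on the generalized coverage condition, since $\pi^\star$ produces a response that is absent from the data. It makes no claim under the stronger assumption that $\pi^\star/D_y$ is bounded. The two-stage guarantee is statistical. Its second objective needs no new labels, but it involves an expectation under the policy being trained and need not be convex. Whether an efficiently optimizable second stage attains the same rate remains open.

## A Convex policy classes

**Theorem A.1.** *Let $\mathfrak R\ge42$, $C\ge2$, $\delta\le1/16$ and $\xi\le1$, where $\xi$ is defined with $M=2$. Every single-objective method suffers (4), with probability greater than $\delta$, on an instance satisfying Assumptions 3.1–3.4 whose class is the softmax image of a compact convex set of logits. The margins of this class on the support of the data form a one-parameter family. If the class has no first element, the method is counted as failing.*

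Applying Lemma 3.5 to a grid of spacing $1/n$ in that parameter gives (1) with $\epsilon=O(\log(n/\delta)/n)$. On the same instances, the two-stage method thus has error $O(C\log(n/\delta)/(\beta^2n))$.

*Proof.* Repeat the construction of Section 4.2 with $M'=2$, $p=2\delta$, $m=576N^4$ and the smaller value $\rho^2=C\gamma^2/10^6$. Now $N\ge10^4$, and (6) still holds. Identify each vertex with its logit vector, and put $\lambda=3/4$.

For a vertex $z_0=(t,v)$ with $t$ balanced, let $\mathcal F(z_0)$ be the closed convex hull of the points

$$z_0+\sum_{i=1}^r\lambda^{i-1}(z_i-z_{i-1}),\tag{9}$$

over all directed paths $z_0\to z_1\to\dots\to z_r$ with $r\ge1$. The instance has benchmark $z_0$ and logit set

$$\mathcal K(z_0)=\{z_0+s(f-z_0):\ s\in[0,1],\ f\in\mathcal F(z_0)\}.$$

This set is compact and convex. Each point (9) is a convex combination of vertices, so the range and curvature conditions are preserved.

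*Coverage.* The index $v$ alternates along a path. On $a$ and $b$, therefore, $f-z_0$ equals the increment along one edge multiplied by a number in $[1/4,1]$. This gives the one-parameter claim, and also $d(f)^2\ge\gamma^2/32$.

Consider the seminorm $\|g\|^2=\mathbb E_x[\pi^\star(o|x)\,g(x,o)^2]$. A fraction at most $i/(8N^2)$ of the coordinates is edited during the first $i$ steps. Any other coordinate that jumps at step $i$ has $t_j\equiv-i\pmod N$, and hence

$$\pi^\star(o|x)\le \frac{e^{2\Lambda(i-1)/(N-1)}}{2N}\le\frac{1.01^{2(i-1)}}{2N}.$$

The calculation in Lemma 4.2 now gives $\|z_i-z_{i-1}\|^2\le10\,i\cdot1.01^{2(i-1)}\rho^2$. By the triangle inequality and convexity,

$$\|f-z_0\|\le\sqrt{10}\,\rho\sum_{i\ge1}i\,(0.76)^{i-1}\le18\sqrt{10}\,\rho .$$

So $\|f-z_0\|^2\le C\gamma^2/64\le\frac C2d(f)^2$, and coverage holds for $f$ as before. Both sides of the coverage inequality scale by $s^2$, so it holds throughout $\mathcal K(z_0)$.

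*Error when $s\ge\lambda$.* Let $J=\{j:t_j=N-1\}$, so $|J|\ge m/(2N)$. Each step edits at most a fraction $1/(4N)$ of $J$. The mean logit of $o$ over $J$ starts at $-\Lambda$. The first step raises it by at least $2\Lambda-3\Lambda/N$, and each later step lowers it by at most $3\Lambda/N$. For $s\ge\lambda$, its value at $z_0+s(f-z_0)$ is therefore at least

$$-\Lambda+\tfrac34\,(2\Lambda-12\Lambda/N)\ge\Lambda/3 .$$

On a prompt with $j\in J$, a policy in the class with logit $\theta$ on $o$ has KL error at least $(1-p_0)(\theta-\log2.1)-\log2$, where $p_0=1/(1+ZN)\le0.01$. This follows by merging $a$ and $b$ and bounding the binary entropy by $\log2$. The bound is affine in $\theta$. Since $\Lambda\ge9$, its average over $J$ is at least $\Lambda/6$. Thus every point with $s\ge\lambda$ has error at least $\tau/12$.

*Reduction to Lemma 4.3.* Fix the method's order. Call a balanced vertex $z$ *solved* if $\mathcal K(z)$ has a first element and that element has error below $\tau/12$. Such an output has $s<\lambda$.

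Suppose $z\to z'$ and both are solved. Prepending $z$ to the paths in (9) shows that $z'+\lambda(f'-z')\in\mathcal F(z)$ for all $f'\in\mathcal F(z')$. Also $z'\in\mathcal F(z)$. By convexity, the output for $z'$ lies in $\mathcal F(z)\subseteq\mathcal K(z)$. Its error relative to $z$ is at least $\tau/12$, so it comes strictly after the output for $z$.

Order the solved vertices by their outputs, breaking ties in a fixed way, and place all other vertices last. No solved vertex is then preceded by one of its out-neighbors. By Lemma 4.3, there is an index $\widehat v$, determined by the method's order, such that for $v\ne\widehat v$ at least $7/10$ of the vertices $(t,v)$ are balanced and unsolved. Lemma 4.1 and the averaging argument in the proof of Theorem 3.6 complete the proof. ∎
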